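# Beyond Axis-Aligned Stumps: Sharp Limits of Softmax Attention for Locating a Boundary in Context

Claude

*Autonomous unpublished manuscript*

## Abstract

One softmax head can locate the threshold of a decision stump from $N$ labeled examples at rate $N^{-1}$, and Le, Lok, Nitanda and Tan (2026) showed that gradient pretraining finds such a head. We determine how much of this survives for oblique stumps in $d$ features, where the statistical rate is still $N^{-1}$. Heads may use arbitrary scores and nonlinear values, but their outputs are read with finite precision. With polylogarithmically many heads, the optimal one-layer error is $N^{-2/3}$ for $d=2$ and $N^{-1/2}$ for every $d\ge3$, up to logarithms. Restoring $N^{-1}$ in one layer takes $\widetilde\Theta(N^{(d-1)/(d+1)})$ heads. With $L$ layers, the optimal errors are $N^{-1+3^{-L}}$ and $N^{-1+2^{-L}}$. If attention may depend on a query point, and only its label is required, the same exponents hold with $d$ lowered by one. The lower bounds apply to every pretraining procedure. They rest on a geometric inequality: whatever the score function, a head can concentrate on only a small part of a typical hyperplane.

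## 1 Introduction

A model that learns in context applies one pretrained procedure to many datasets (Garg et al., 2022). When the output is a parameter, this procedure is an amortized estimator (Sainsbury-Dale et al., 2024). Such estimators commonly pool the dataset into a few numbers and then decode them. In regular parametric models, a slowly growing number of averages is enough for asymptotic efficiency (Jiang et al., 2026).

Boundary estimation is different, because a few observations carry most of the information. For labels $Y_i=\mathbf 1\{X_i\le\alpha\}$, Le et al. (2026) study the head

$$
F_N=\frac{\sum_i X_i e^{\lambda Y_i+\mu X_i}}{\sum_i e^{\lambda Y_i+\mu X_i}}. \tag{1}
$$

They prove that gradient descent on $m$ tasks of size $n$ gives error $\widetilde O((m\wedge n)^{-1}+N^{-1})$ at interior thresholds. The head works because one ranking of the tokens, fixed in advance, puts the most informative positive example first for every threshold. Multidimensional structure is outside their analysis.

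We let the threshold depend affinely on further features. An unrestricted estimator still attains $N^{-1}$, but the informative examples now lie along a hyperplane of unknown direction. This raises two questions. (1) Can any score function find them? (2) If not, how much is recovered by more heads, more layers, or access to the query?

For $L$ layers of polylogarithmic width and precision, the optimal errors are as follows, up to logarithms. The first column is the setting of Le et al.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Estimate the boundary | $N^{-1}$ | $N^{-1+3^{-L}}$ | $N^{-1+2^{-L}}$ | $N^{-1+2^{-L}}$ |
| Label a given query | $N^{-1}$ | $N^{-1}$ | $N^{-1+3^{-L}}$ | $N^{-1+2^{-L}}$ |

Our contributions are the following.

- **A dimension barrier for arbitrary scores.** We prove the lower bounds in the table and match them by constructions (Theorems 3.1 and 3.2). For estimation with $d\ge3$, uniform attention already has the optimal exponent, so unbounded scores give no polynomial gain.
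- **The number of heads needed.** One layer attains $\widetilde O(N^{-1})$ exactly when it has $\widetilde\Omega(N^{(d-1)/(d+1)})$ heads (Corollary 3.3). For $d=2,3$ we obtain the whole tradeoff between error, depth and width.
- **A query removes one dimension.** Central projection from the query reduces the problem from $d$ features to $d-1$. No other use of the query gives a better exponent.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 give the intermediate steps, Section 6 reviews earlier work, and Section 7 discusses the scope. All proofs are in the appendices.

## 2 Problem and attention estimators

**Tasks.** Fix $k\ge1$ and put $d=k+1$. Features $Z=(X,W)$ are uniform on $\mathcal Z=[-1,1]\times[-1,1]^k$. A task is a parameter $\theta=(\alpha,\beta)$ in $\Theta=\{\|\theta\|_1\le1/2\}$, and

$$
Y=\mathbf 1\{X\le f_\theta(W)\},\qquad f_\theta(w)=\alpha+\langle\beta,w\rangle .
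$$

The context consists of $N\ge3$ independent tokens $\xi_i=(Z_i,Y_i)$. Constants $c,C$ depend only on $k$.

**Architecture.** A *readout network* has $L$ layers of $H$ scalar heads. Head $h$ of layer $l$ returns

$$
o_{l,h}=\frac{\sum_i v_{l,h}(\xi_i;o_{<l})\,e^{s_{l,h}(\xi_i;o_{<l})}}{\sum_i e^{s_{l,h}(\xi_i;o_{<l})}}+e_{l,h}. \tag{2}
$$

The scores $s_{l,h}\in\mathbb R$ and values $v_{l,h}\in[-1,1]$ are arbitrary measurable functions of the token and all earlier outputs. An arbitrary measurable decoder maps the outputs to the answer. Everything may depend on $N$, and a vector-valued head counts once per coordinate.

The class contains (1), Deep Sets (Zaheer et al., 2017), inducing-point attention (Lee et al., 2019), and Perceivers (Jaegle et al., 2021).

**Assumption 2.1 (Finite readout precision).** The errors in (2) satisfy $|e_{l,h}|\le2^{-p}$. They may be chosen by any randomized rule that sees the input, and the network must work for every such rule.

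Some assumption of this kind is necessary. Exact real arithmetic can store an entire histogram in the digits of one average, as in the encoding of Zaheer et al. Corollary 3.4 replaces the assumption by a Lipschitz condition. Neither version bounds the scores.

**Risks.** Let $\mathcal R^{\rm est}(N,L,H,p)$ be the infimum over networks of the supremum, over $\theta$ and error rules, of $\mathbb E\|\widehat\theta-\theta\|_1$.

In *query classification*, the scores, values and decoder also receive an independent uniform point $Z_q$. The answer is its label. Let $\mathcal R^{\rm qry}$ be the corresponding minimax error probability.

**Statistical benchmark.** Plug-in classification gives $\mathcal R^{\rm est}\ge\mathcal R^{\rm qry}$. Moreover,

$$
\mathcal R^{\rm qry}\ge c_0/N. \tag{3}
$$

To see this, take $\beta=0$ and $\alpha$ uniform on $[-1/2,1/2]$. With probability at least $c/N$, we have $|X_q|\le1/4$, and the interval $X_q\pm1/(4N)$ contains $\alpha$ but no $X_i$. On this event the query label is a fair coin given the data.

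## 3 Optimal rates for estimation and classification

Put $\kappa_0=0$ and $\gamma_0=1$. For $j\ge1$, put

$$
\kappa_j=\min\Big\{\frac j{j+2},\frac12\Big\},\qquad \gamma_j=\min\Big\{1,\frac12+\frac1j\Big\}.
$$

Thus $\kappa_j=\gamma_j\,j/(j+2)$. Define

$$
\Psi_j(N,L,H)=\frac1N\max\Big\{1,\;N^{\kappa_j^L}\,H^{-\gamma_j(1+\kappa_j+\dots+\kappa_j^{L-1})}\Big\}.
$$

**Theorem 3.1 (Lower bounds).** For all $L,H,p\ge1$, with $\bar p=p+\log(NH)$,

$$
\mathcal R^{\rm est}\ge\frac{c\,\Psi_k(N,L,H)}{L^{10}\bar p^{\,3}},\qquad
\mathcal R^{\rm qry}\ge\frac{c\,\Psi_{k-1}(N,L,H)}{L^{10}\bar p^{\,3}}.
$$

**Theorem 3.2 (Upper bounds).** Let $L\le\log N$, $H\ge2^k(k+1)$ and $p\ge2\log_2N$.

1. For every $k$,
$$
\mathcal R^{\rm est}\le C(\log N)^4N^{-1+\kappa_k^L},\qquad \mathcal R^{\rm qry}\le C(\log N)^4N^{-1+\kappa_{k-1}^L}.
$$
2. For $k\le2$, $\ \mathcal R^{\rm est}\le C(\log N)^4\,\Psi_k(N,L,H)$.
3. For every $k$ and $L=1$, $\ \mathcal R^{\rm est}\le C(\log N)^2\big(N^{-2/(k+2)}H^{-1}+N^{-1}\big)$.

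These theorems give the table in Section 1. For $d=2$, for example, the one-layer risk is $\widetilde\Theta(N^{-2/3}H^{-1}+N^{-1})$. Since $N^{\kappa_k}H^{-\gamma_k}=(N^{k/(k+2)}/H)^{\gamma_k}$, they also identify the critical width in every dimension.

**Corollary 3.3 (Critical width).** Let $p\ge2\log_2N$ be polylogarithmic in $N$. One layer has estimation risk $\widetilde O(N^{-1})$ if and only if $H=\widetilde\Omega(N^{(d-1)/(d+1)})$.

**Corollary 3.4 (Exact Lipschitz networks).** Consider an estimation network evaluated with $e_{l,h}=0$. Suppose its scores, values and decoder are $B$-Lipschitz in the head outputs for the sup norm, where $B\ge1$. Then its worst-case risk satisfies the bound of Theorem 3.1 with $p=C(L\log(3B)+\log N)$.

No regularity in the token is required. For a one-layer network, only the decoder must be Lipschitz.

In particular, the guarantee of Le et al. cannot extend to oblique stumps at fixed depth, subpolynomial width and $B\le\exp(N^{o(1)})$. This holds for every corpus size, loss and optimizer.

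## 4 From scores to the influence of a token

We work in a slightly more general space, so that the estimates also apply after projection from a query. Fix $1\le j\le k$, write $\kappa=\kappa_j$ and $\gamma=\gamma_j$, and put $b=1/(8k)$.

Let $\nu$ be a finite measure on a standard Borel space $\Omega$ with coordinates $(x,w):\Omega\to[-1,1]\times[-1,1]^j$. Assume the image of $\nu$ has Lebesgue density at most $n$. For a slope $\beta$ uniform on $[-b,b]^j$, the *height* of a point is $t_\beta(z)=x-\langle\beta,w\rangle\in(-2,2)$.

**Exposed points.** Given a score $g:\Omega\to\mathbb R$ and $\Lambda>0$, call $z$ *$\delta$-exposed in direction $\beta$* if

$$
\nu\{z':g(z')\ge g(z),\ t_\beta(z')\le t_\beta(z)-\delta\}\le\Lambda .
$$

Such a point outranks nearly everything that lies at least $\delta$ below it.

**Lemma 4.1 (Few points are exposed).** For every measurable $g$ and every $\delta\in(0,1]$,

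$$
\mathbb E_\beta\,\nu\{z\text{ is $\delta$-exposed in direction }\beta\}\le C\big(n\delta^{j/2}+\Lambda/\delta\big).
$$

With no unknown slope, the score $g=x$ exposes every point, which is why (1) works. Each unknown slope costs a factor $\sqrt\delta$.

**Influence.** Let $g:\Omega\to[0,\infty)^M$ be a vector of weights, and let $\sigma\in(0,1]$. We observe weighted sums through the channel $\mathcal C(S)=(S_he^{\sigma\zeta_h})_{h\le M}$, where the $\zeta_h$ are independent standard Gaussians. For nonnegative random vectors, define a distance between their laws by

$$
\mathsf D(S,S')=\sup_{u\in[0,\infty)^M}{\rm TV}\big(\mathcal C(S+u),\mathcal C(S'+u)\big).
$$

Let $\Pi$ be a Poisson process with intensity $\nu$. Put

$$
S_t=\sum_{z\in\Pi,\ t_\beta(z)\le t}g(z),\qquad
\iota_\beta(z)=\mathsf D\big(S_{t_\beta(z)}+g(z),\,S_{t_\beta(z)}\big).
$$

The influence $\iota_\beta(z)$ measures how visible one extra token at $z$ is against the tokens below it.

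**Proposition 4.2 (Total influence).** If $\Lambda\ge\log(M(n+3)/\sigma)$, then

$$
\mathbb E_\beta\int\iota_\beta\,d\nu\le CM^{\gamma}\Lambda^{3/2}n^{1-\kappa}.
$$

The two regimes of $\kappa$ arise as follows, ignoring $M$ and logarithms. Points first exposed at scale $\delta$ have mass at most $n\delta^{j/2}$. An entropy argument bounds their total squared influence by $1/\delta$. Their total influence is therefore at most $\sqrt n\,\delta^{(j-2)/4}$. For $j=1$ the finest scale, $\delta=n^{-2/3}$, dominates. For $j\ge2$ no scale does better than $\delta=1$.

## 5 From influence to risk guarantees

### 5.1 Hiding a slab

A *Poisson context of size $n$* has a ${\rm Poisson}(n)$ number of independent tokens. A *$\sigma$-probe* with weight $g\ge0$ returns $e^{\sigma\zeta}\sum_ig(\xi_i)$, with fresh Gaussian noise. Two sufficiently accurate probes simulate a softmax head.

We use two laws for a random parameter $\vartheta=(\alpha,\beta)$.

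- The **free** law is uniform on $[-b,b]^{k+1}$. In this case set $j=k$.
- The law **pinned** at $w_q\in[-1,1]^k$ has $\beta$ uniform on $[-b,b]^k$ and $\alpha=-\langle\beta,w_q\rangle$. In this case assume $k\ge2$ and set $j=k-1$.

In both cases $\|\vartheta\|_1\le1/4$.

Let the task be $\vartheta+\varepsilon\theta'$, with $\theta'\in\Theta$ and $\varepsilon\le1/2$. Split a Poisson context of size $n$ into the tokens $\Pi^{\rm in}$ in the slab $|x-f_\vartheta(w)|\le\varepsilon$ and the remaining tokens $\Pi^{\rm out}$. Given $\vartheta$, the two parts are independent, and the law of $\Pi^{\rm out}$ does not involve $\theta'$. The substitution

$$
x\mapsto (x-f_\vartheta(w))/\varepsilon \tag{4}
$$

turns $\Pi^{\rm in}$ into a Poisson context of size $n\varepsilon$ with parameter $\theta'$.

**Proposition 5.1 (A thin slab is invisible).** Let $n\ge1$ and $\Lambda\ge\log(M(n+3)/\sigma)$. Let $O$ be the answers to at most $M$ fixed $\sigma$-probes, and let $O^{\rm out}$ be their answers on $\Pi^{\rm out}$ alone. For either law of $\vartheta$ and every $\theta'$,

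$$
\mathbb E\,{\rm TV}\big(\mathcal L(O\mid\vartheta,\Pi^{\rm in}),\,\mathcal L(O^{\rm out}\mid\vartheta)\big)\le C_0\,\varepsilon M^{\gamma}\Lambda^{3/2}n^{1-\kappa}.
$$

### 5.2 Eliminating a layer

Fix $\varepsilon_1,\dots,\varepsilon_L\le1/2$ and sizes $n_l=\varepsilon_ln_{l-1}\ge1$. Draw $\vartheta_1,\dots,\vartheta_L$ independently from one of the two laws. Independently, draw $U$ uniformly from $[-1/2,1/2]$. Set

$$
\theta^{(L)}=(U,0),\qquad\theta^{(l-1)}=\vartheta_l+\varepsilon_l\theta^{(l)} .
$$

In *game $l$*, a randomized protocol probes a Poisson context of size $n_l$ with parameter $\theta^{(l)}$. It has $L-l$ adaptive rounds and at most $M$ probes in total. It is then told $\vartheta_{l+1},\dots,\vartheta_L$ and guesses the sign of $U$. Let $V_l(\sigma)$ be the supremum of its success probability with $\sigma$-probes. Then $V_L=1/2$.

**Proposition 5.2 (Round elimination).** If $\sigma'>0$ and $\Lambda\ge\log(M(n_{l-1}+3)/\sigma)$, then

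$$
V_{l-1}(\sigma)\le V_l(\sigma')+C_0\,\varepsilon_lM^{\gamma}\Lambda^{3/2}n_{l-1}^{1-\kappa}+2M\sigma'/\sigma .
$$

Thus a narrow layer leaves about $n^\kappa$ of $n$ ambiguous tokens unresolved. The proposition allows all layers to reuse the same context.

### 5.3 Matching constructions

The upper bounds iterate three one-layer estimators.

- The first averages the labels, using uniform attention.
- The second applies the rule (1) to the curved feature $x-|w-a|^2$ for several landmarks $a$. Each landmark retrieves a positive token near the point where a paraboloid touches the boundary.
- The third projects the tokens from the query before applying the same rule.

**Proposition 5.3 (One-layer refinement).** Let $H$ and $p$ be as in Theorem 3.2. Let $K=C_2(\log N)^2$, with $C_2$ large, and consider a Poisson context of size $n\in[K,N]$. For every $\theta\in\Theta$, with probability at least $1-CN^{-k-4}$, the three estimators satisfy the following respective bounds for all readout errors:

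(a) $\|\widehat\theta-\theta\|_1\le Kn^{-1/2}$;

(b) $\|\widehat\theta-\theta\|_1\le K\big(n^{-2/(k+2)}H^{-1}+n^{-1}\big)$;

(c) $\|\widehat\theta-\theta\|_1\le Kn^{-2/(k+1)}+\tfrac14|f_\theta(w_q)-x_q|$, for a given $(x_q,w_q)\in\mathbb R\times[-1,1]^k$.

## 6 Related Work

**Learned estimators.** The closest work is Le et al. (2026), whose order-statistic head is our starting point. They analyze training for one feature, whereas we bound what any trained head can do with several. Jiang et al. (2026) relate Deep Sets to the generalized method of moments and prove efficiency in regular models. Corollary 3.3 gives a nonregular model in which one layer needs polynomially many summaries even to attain the optimal rate.

**Lower bounds for pooling and attention.** Wagstaff et al. (2019) and Zweig and Bruna (2022) bound the width needed to represent symmetric functions. Sanford et al. (2023) use communication complexity to bound the size of attention layers. Splitting our context between two parties gives no obstruction, since either party alone attains $O(1/N)$. Barnfield et al. (2026) separate one layer from multi-layer cross-attention in a Gaussian factor model. Raj and Reddy (2026) study depth as a means of adaptive inference. We know of no earlier lower bound beyond (3) for noiseless halfspaces under unrestricted softmax scores.

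**Boundaries and convex geometry.** The $N^{-1}$ rate and linear-programming estimators for boundaries with covariates are classical (Smith, 1994; Chernozhukov and Hong, 2004). The exponent $(d-1)/(d+1)$ also governs the number of vertices of a random polytope in a smooth body. Lemma 4.1 is in the spirit of the cap estimates in that theory (Rényi and Sulanke, 1963; Bárány and Larman, 1988), but it concerns all level sets of an arbitrary function at once. Our landmarks follow Dudley's (1974) approximation of convex bodies.

**Entropy and adaptivity.** Controlling shifts of a random walk by its entropy increments goes back to Kaimanovich and Vershik (1983). Barnes et al. (2020) bound Fisher information by a bit budget. Round elimination is due to Miltersen et al. (1998). Repeated localization to a slab is standard in active learning (Balcan et al., 2007), and exponents involving $2^{-L}$ are familiar from batched bandits (Perchet et al., 2016).

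## 7 Discussion

For a stump, increasing the attention scale is enough to reach the statistical rate. For an oblique stump, a fixed score can follow a typical boundary only along a small cap. With few heads, the gain from concentrating on that cap exceeds the loss of data when $d=2$. The two balance at $d=3$.

**Scope and further questions.** The dimension is fixed, and we have not optimized the logarithms. Our dependence on $H$ is not matched for estimation with $d\ge4$ at intermediate polynomial widths, or for query classification with $d\ge3$ at polynomial widths.

The lower bound needs Assumption 2.1 or the Lipschitz condition. It does not cover a discontinuous decoder that exploits one particular rounding scheme. Full self-attention issues $N$ queries per layer, so it lies above the critical width and is not constrained beyond (3).

The upper bounds are constructions. Whether gradient pretraining finds the curved scores needed for $d=2$ remains open.

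# Supplementary Material

**Roadmap.**

- Appendix A proves the geometric and influence estimates of Section 4.
- Appendix B proves Propositions 5.1 and 5.2, Theorem 3.1, and Corollary 3.4.
- Appendix C proves Proposition 5.3 and Theorem 3.2.

Besides textbook inequalities, we use one external result: ${\rm TV}({\rm Bin}(N,q),{\rm Poisson}(Nq))\le q$ (Barbour and Hall, 1984).

## A Exposure and Influence

### A.1 Proof of Lemma 4.1

Let $B_z\subset[-b,b]^j$ be the set of slopes that expose $z$. By Fubini's theorem it suffices to bound $\int|B_z|\,d\nu$. Points with $|B_z|\le\delta^{j/2}$ contribute at most $Cn\delta^{j/2}$. Fix a point $z$ with $|B_z|>\delta^{j/2}$.

**A large simplex of slopes.** Choose $\beta_0,\dots,\beta_j\in B_z$ whose simplex $\Sigma$ has at least half the supremal volume among such simplices. Replacing a vertex by another point multiplies the volume by the absolute value of that point's corresponding barycentric coordinate. Hence all barycentric coordinates of points of $B_z$ lie in $[-2,2]$, and $|B_z|\le4^jj!\,|\Sigma|$.

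Let $\Sigma'\subset\Sigma$ consist of the points whose barycentric coordinates are all at least $1/(2j+2)$. Then $\Sigma'\subset[-b,b]^j$ and $|\Sigma'|=2^{-j}|\Sigma|\ge c|B_z|$.

**Few nearby points outrank $z$.** Fix $\beta=\sum_i\pi_i\beta_i\in\Sigma'$. Consider the points $z'$ with

$$
g(z')\ge g(z),\qquad|t_\beta(z')-t_\beta(z)|\le\delta. \tag{5}
$$

Put $u_i=t_{\beta_i}(z')-t_{\beta_i}(z)$. Each $\beta_i$ exposes $z$. So, after discarding a set of mass at most $(j+1)\Lambda$, we have $u_i+\delta>0$ for all $i$. Also $\sum_i\pi_i(u_i+\delta)\le2\delta$. Therefore $0<u_i+\delta\le4(j+1)\delta$ for all $i$.

The affine map from the coordinates of $z'$ to $(u_0,\dots,u_j)$ has Jacobian $j!\,|\Sigma|\ge c\delta^{j/2}$. The set (5) thus has mass at most

$$
R:=C\big(\Lambda+n\delta^{1+j/2}\big).
$$

**Double counting.** Divide the range of heights into at most $5/\delta$ intervals of length at most $\delta$. For a fixed $\beta$, call a point *leading* if the points in its height interval with at least its score have mass at most $R$.

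Within one interval, the leading points form a nested union of upper level sets of $g$, each of mass at most $R$. So they have mass at most $R$. All leading points together have mass at most $5R/\delta$.

We showed that $z$ is leading for every $\beta\in\Sigma'$. Integrating over $z$ and $\beta$ gives

$$
c\int_{|B_z|>\delta^{j/2}}|B_z|\,d\nu\le5R/\delta .\qquad\square
$$

### A.2 An entropy budget

**Lemma A.1.** Fix $\beta$, a measurable set $E\subset\Omega$, a measurable map $\phi:E\to[0,1]^M$, and $\varsigma>0$. Let

$$
\Gamma_t=\varsigma\zeta+\sum_{z\in\Pi\cap E,\ t_\beta(z)\le t}\phi(z),
$$

where $\zeta$ is an independent standard Gaussian vector. Then

$$
\int_E{\rm TV}\big(\Gamma_{t_\beta(z)}+\phi(z),\Gamma_{t_\beta(z)}\big)^2d\nu\le\frac M4\log\big(1+\nu(E)/\varsigma^2\big).
$$

*Proof.* Heights have no atoms under $\nu$. Divide $E$ by height into consecutive cells $E_i$ of equal mass $m$. Let $\Gamma^i$ be the value of the process after cell $i$, and let $\Delta_i=\Gamma^i-\Gamma^{i-1}$.

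Since $\Delta_i$ is independent of $\Gamma^{i-1}$, the differential entropy increases by the mutual information:

$$
{\rm Ent}(\Gamma^i)-{\rm Ent}(\Gamma^{i-1})=\mathbb E\,{\rm KL}\big(\mathcal L(\Gamma^i\mid\Delta_i)\,\|\,\mathcal L(\Gamma^i)\big).
$$

Keep only the event that $E_i$ contains exactly one point. By Pinsker's inequality, the right side is at least

$$
2e^{-m}\int_{E_i}{\rm TV}\big(\Gamma^{i-1}+\phi(z),\Gamma^i\big)^2d\nu .
$$

Both $\Gamma^{i-1}$ and $\Gamma^i$ are within total variation $m$ of $\Gamma_{t_\beta(z)}$. So this integrand differs from the one in the lemma by at most $4m$.

The entropy increments telescope. Each coordinate of the final vector has variance at most $\varsigma^2+\nu(E)$. By the Gaussian maximum-entropy bound, the total increment is at most $\frac M2\log(1+\nu(E)/\varsigma^2)$. Let $m\to0$. $\square$

### A.3 Proof of Proposition 4.2

The distance $\mathsf D$ satisfies the triangle inequality, is at most ${\rm TV}$, and is convex under mixtures. It does not increase when the same independent nonnegative vector is added to both arguments. The last property follows by conditioning on that vector and absorbing it into $u$. The supremum may be restricted to rational $u$, so $\iota$ is measurable.

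Let $A(\delta)$ be the set of points that are $\delta$-exposed for at least one coordinate $g_h$. These sets increase with $\delta$, and $A(4)=\Omega$. Put $\bar\iota=(\iota_\beta-3/(n+3))_+$.

**Unexposed points.** We claim that, for each $\beta$ and each $\delta\le4$,

$$
\int_{A(\delta)^c}\bar\iota^{\,2}\,d\nu\le CM\Lambda/\delta. \tag{6}
$$

Fix a height interval $(t_0,t_0+\delta]$. Let $E$ be the part of $A(\delta)^c$ in it, and assume $E\neq\emptyset$. Put $\tau_h=\sup_Eg_h$. Every $z\in E$ satisfies

$$
\nu\{g_h\ge g_h(z),\ t_\beta\le t_0\}>\Lambda .
$$

By continuity of $\nu$ from above, $\tau_h$ is finite and $\nu\{g_h\ge\tau_h,\ t_\beta\le t_0\}\ge\Lambda$. Hence $S_{t_0}\ge\tau$ coordinatewise, except with probability $Me^{-\Lambda}\le1/(n+3)$.

On $E$, put $\phi_h=g_h/\tau_h$, with $0/0=0$. For $t>t_0$ write $S_t=\tau\odot T_t+R_t$. Here $T_t$ sums $\phi$ over the points of $\Pi\cap E$ with height at most $t$. The remainder $R_t$ is independent of $T_t$, and $R_t\ge S_{t_0}$.

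Condition on a value $R_t\ge\tau$, and fix an offset $u$. If $\tau_h>0$, the function

$$
y\mapsto\log(\tau_hy_++R_{t,h}+u_h)
$$

is 1-Lipschitz. If $\tau_h=0$, coordinate $h$ does not depend on $T_t$. Gaussians of variance $\sigma^2$ whose means differ by $a$ are within total variation $|a|/\sigma$.

Consequently, replacing $T_t$ by $(T_t+e^{-\Lambda}\zeta)_+$ changes the law of the channel output by at most $Me^{-\Lambda}/\sigma\le1/(n+3)$. The same holds for $T_t+\phi(z)$. With $\Gamma_t=T_t+e^{-\Lambda}\zeta$, data processing gives

$$
\iota_\beta(z)\le{\rm TV}\big(\Gamma_{t_\beta(z)}+\phi(z),\Gamma_{t_\beta(z)}\big)+\frac3{n+3},\qquad z\in E.
$$

Lemma A.1 now gives $\int_E\bar\iota^{\,2}d\nu\le CM\Lambda$. Summing over at most $8/\delta$ intervals proves (6).

**Summing over scales.** Put

$$
\delta_0=(\Lambda/n)^{2/(j+2)},\qquad\delta_i=2^i\delta_0,\qquad r=M\delta_0^{j/2}.
$$

Then $nr^\gamma=M^\gamma\Lambda^\kappa n^{1-\kappa}$. If $r\ge1$, the proposition follows from $\iota\le1$. Assume $r<1$.

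Since $\Lambda/\delta_i\le n\delta_i^{j/2}$, Lemma 4.1 and the bound $\nu(\Omega)\le Cn$ give

$$
\mathbb E_\beta\,\nu(A(\delta_i))\le Cn\min\{1,r2^{ij/2}\}\le Cn\,r^{2\gamma-1}2^i .
$$

For $j\le2$ the last step uses $j/2\le1$. For $j>2$ it uses $\min\{1,y\}\le y^{2/j}$.

The right side of (6) at $\delta_i$ equals $Cnr2^{-i}$. By Cauchy–Schwarz,

$$
\mathbb E_\beta\int_{A(\delta_{i+1})\setminus A(\delta_i)}\bar\iota\,d\nu\le Cnr^\gamma .
$$

At most $C\Lambda$ scales have $\delta_i<4$. The set $A(\delta_0)$ contributes at most $Cnr\le Cnr^\gamma$. Finally, $\int(\iota-\bar\iota)\,d\nu\le C\min\{n,1\}\le Cn^{1-\kappa}$. Adding these terms and using $\kappa\le1/2$ completes the proof. $\square$

### A.4 From one token to a window

**Lemma A.2.** In the setting of Proposition 4.2, let $\alpha$ be uniform on $[-b,b]$ and independent of $\beta$, and let $\varepsilon>0$. Given $(\alpha,\beta)$, let $F$ be a random finite set whose mean measure is at most $\nu$ restricted to $\{|t_\beta-\alpha|\le\varepsilon\}$. Write $g(F)=\sum_{z\in F}g(z)$. Then, with $(\alpha,\beta,F)$ held fixed inside $\mathsf D$,

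$$
\mathbb E\,\mathsf D\big(S_{\alpha-\varepsilon}+g(F),S_{\alpha-\varepsilon}\big)\le C\varepsilon M^\gamma\Lambda^{3/2}n^{1-\kappa}.
$$

*Proof.* Let $I=\int_{|t_\beta-\alpha|\le\varepsilon}\iota_\beta\,d\nu$. Divide the window into consecutive cells of mass $m$, and condition on the points in one cell. Two or more points occur with probability at most $m^2$. Moving the height cutoff within the cell changes the law of $S_t$ by at most $m$.

Thus crossing a cell costs at most $\int_{\rm cell}\iota_\beta\,d\nu+3m^2$ in $\mathsf D$. Summing and letting $m\to0$ gives

$$
\mathsf D(S_{\alpha-\varepsilon},S_{\alpha+\varepsilon})\le I.
$$

For $z\in F$, the sum $S_{\alpha+\varepsilon}$ equals $S_{t_\beta(z)}$ plus an independent nonnegative vector. Adding the points of $F$ one at a time therefore gives

$$
\mathsf D\big(S_{\alpha+\varepsilon}+g(F),S_{\alpha+\varepsilon}\big)\le\sum_{z\in F}\iota_\beta(z).
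$$

By the triangle inequality, the distance in the lemma is at most $2I+\sum_{z\in F}\iota_\beta(z)$. Its mean over $F$ is at most $3I$. Each point lies in the window with probability at most $\varepsilon/b$ over $\alpha$. Apply Proposition 4.2. $\square$

## B Proof of the Lower Bounds

### B.1 Proof of Proposition 5.1

**Free law.** Take $\Omega=\mathcal Z$. First delete the positive tokens of the slab from the sums. Apply Lemma A.2 with the weights $g(\cdot,1)$. The background $S_{\alpha-\varepsilon}$ is the sum over the positive outside tokens. All negative tokens are absorbed into the offset in $\mathsf D$.

Then delete the negative tokens of the slab in the same way, after reflecting $(x,\alpha,\beta)\mapsto(-x,-\alpha,-\beta)$. What remains is $O^{\rm out}$.

**Pinned law.** We may assume $\varepsilon n^{1-\kappa}\le1$, since otherwise the bound is trivial. Then $\varepsilon\le n^{-1/2}$.

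Put $u=w-w_q$ and $r=\|u\|_\infty$. For $i\le k$, a sign $\chi$, and $\rho\in\{2,1,\frac12,\dots\}$ with $\rho\ge4\varepsilon$, define the piece

$$
\Omega_{i,\chi,\rho}=\{z\in\mathcal Z:\ \chi u_i=r\in(\rho/2,\rho],\ |x|\le r\}.
$$

Give it the coordinates $x'=x/r$ and $w'=u_{-i}/r\in[-1,1]^{k-1}$. Since $dx\,du=r^k\,dx'\,dw'\,dr$, the token intensity has density at most $n(\rho/2)^{k+1}\le n$ in these coordinates. Moreover,

$$
x-f_\vartheta(w)=r\big(x'-\langle\beta_{-i},w'\rangle-\chi\beta_i\big).
$$

Within this piece, the slab lies in the window with slope $\beta_{-i}$, center $\chi\beta_i$ and half-width $2\varepsilon/\rho$. All points of the piece below that window are positive outside tokens.

Delete the slab tokens one piece and one label at a time, reflecting for the negative label and absorbing all other tokens into the offset. By Lemma A.2 with $j=k-1$, the total cost is at most

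$$
CM^\gamma\Lambda^{3/2}\sum_\rho\frac\varepsilon\rho\,(n\rho^{k+1})^{1-\kappa}\le C\varepsilon M^\gamma\Lambda^{3/2}n^{1-\kappa}.
$$

The sum converges because $(k+1)(1-\kappa)\ge3/2$.

A slab point with $r\ge4\varepsilon$ has $|x|\le r/8+\varepsilon\le r$, so it belongs to a piece. The expected number of other slab tokens is at most $n\varepsilon(4\varepsilon)^k\le C\varepsilon$. This also bounds the cost of deleting them. $\square$

### B.2 Proof of Proposition 5.2

Take a protocol for game $l-1$. By fixing its coins we may assume that it is deterministic. Split the context using $\vartheta_l$ and $\varepsilon_l$.

For each probe, write $S^{\rm in}$ and $S^{\rm out}$ for its two partial sums. Put $\widehat S=S^{\rm in}e^{\sigma'\zeta'}$, with a fresh Gaussian $\zeta'$. Consider two runs.

- Run A answers each probe by $(S^{\rm in}+S^{\rm out})e^{\sigma\zeta}$.
- Run B answers each probe by $(\widehat S+S^{\rm out})e^{\sigma\zeta}$.

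The two totals are both zero, or their logarithms differ by at most $\sigma'|\zeta'|$. So the runs can be coupled to agree except with probability $M\sigma'/\sigma$.

Let $O$ be the vector of first-round answers, and let $\widehat S_1$ be the vector of first-round values $\widehat S$. Put

$$
\mathcal T=(\vartheta_l,\dots,\vartheta_L,U,\Pi^{\rm in},\widehat S_1).
$$

Let $\mathbb Q$ be the law of $(\mathcal T,O)$ when, given $\mathcal T$, the vector $O$ is instead drawn from $\mathcal L(O^{\rm out}\mid\vartheta_l)$. By Proposition 5.1, the law of $(\mathcal T,O)$ in run A is within total variation

$$
\eta:=C_0\,\varepsilon_lM^\gamma\Lambda^{3/2}n_{l-1}^{1-\kappa}
$$

of $\mathbb Q$. Its law in run B is therefore within $\eta+M\sigma'/\sigma$ of $\mathbb Q$.

In run B, $\Pi^{\rm out}$ is independent of $\mathcal T$ given $\vartheta_l$. Also, $O$ is generated from $(\Pi^{\rm out},\widehat S_1)$ and fresh noise. Hence the conditional law of $\Pi^{\rm out}$ given $(\mathcal T,O)$ is a kernel $\mathcal K(\vartheta_l,\widehat S_1,O)$. Extend this kernel arbitrarily on null sets.

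Now define a protocol for game $l$. It identifies its own context with $\Pi^{\rm in}$ through (4), and proceeds as follows.

1. Draw $\vartheta_l$, and then draw $O$ from $\mathcal L(O^{\rm out}\mid\vartheta_l)$. This determines the old protocol's second-round probes.
2. In a single round, ask the old first-round and second-round probes on $\Pi^{\rm in}$, with noise level $\sigma'$.
3. Draw $\Pi^{\rm out}$ from $\mathcal K(\vartheta_l,\widehat S_1,O)$.
4. Form the second-round answers, and all later answers, as in run B. Return the old protocol's guess.

If $l=L$, it performs only step 1 and returns the old guess.

This protocol uses $L-l$ rounds and at most $M$ probes. Its pair $(\mathcal T,O)$ has law $\mathbb Q$. Given that pair, the rest of its execution has the same law as in run B. So it loses at most $\eta+2M\sigma'/\sigma$ in success probability relative to run A. $\square$

### B.3 Proof of Theorem 3.1

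The query bound for $k=1$ is (3). Otherwise, use the free law for estimation and the pinned law for classification.

**Parameters.** Set

$$
M=2HL+1,\qquad\sigma_0=\frac{2^{-p}}{192NM},\qquad\sigma_l=\frac{\sigma_{l-1}}{32ML},\qquad\Lambda=\log\frac{M(N+3)}{\sigma_L}.
$$

Taking $C_0\ge1$, put

$$
Q=16C_0LM^\gamma\Lambda^{3/2},\qquad n_0=N/16,\qquad n_l=n_{l-1}^\kappa/Q .
$$

We have $\Lambda\le CL^2\bar p$, so $Q\le CL^5H^\gamma\bar p^{\,3/2}$. Since $1+\kappa+\dots+\kappa^{L-1}\le2$,

$$
n_L\ge c\,N^{\kappa^L}H^{-\gamma(1+\dots+\kappa^{L-1})}L^{-10}\bar p^{\,-3}.
$$

By (3), it suffices to prove that the risk is at least $cn_L/N$ when $n_L\ge1$. In that case every $n_l\ge1$, and every $\varepsilon_l=n_l/n_{l-1}\le1/2$. Each application of Proposition 5.2 costs at most $1/(8L)$. Thus

$$
V_0(\sigma_0)\le5/8. \tag{7}
$$

**Simulating a network.** Fix $|x_0|\le1/8$. Run the network on $N$ tokens with parameter

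$$
\theta=(x_0,0)+\theta^{(0)}/16. \tag{8}
$$

Labels outside the slab $|x-x_0|\le1/16$ are known. The number of tokens inside is ${\rm Bin}(N,1/16)$. By the Barbour–Hall bound, the rescaled inside tokens can be coupled with the context of game 0, except with probability $1/16$.

A protocol adds the probe $g=1$ to its first round and rounds the answer to obtain the inside count. It then generates the remaining tokens outside the slab. For each head, it probes $e^s$ and $(2+v)e^s$, adds the exact outside sums, takes the ratio, and subtracts 2.

By Markov's inequality, all $M$ noise variables satisfy $|\zeta|\le16M$, except with probability $1/16$. On this event, each probe is correct within a factor $\exp(\pm2^{-p}/(12N))$. The count is then exact, and each simulated head has error at most $2^{-p}$.

Truncating the simulated head errors to $[-2^{-p},2^{-p}]$ defines an admissible error rule. The simulation agrees with the network under this rule, except with probability $1/8$. By (7), any guess of the sign of $U$ based on the network's outputs and $\vartheta_1,\dots,\vartheta_L$ is wrong with probability at least $1/4$.

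**Estimation.** Take $x_0=0$ and put $\varepsilon=n_L/N$. Then $\alpha=\bar\alpha+\varepsilon U$, where $\bar\alpha$ is determined by $\vartheta_1,\dots,\vartheta_L$. Guess the sign of $\widehat\alpha-\bar\alpha$. A wrong guess implies $|\widehat\alpha-\alpha|\ge\varepsilon|U|$.

Since $|U|\ge1/16$ with probability $7/8$, the error is at least $\varepsilon/16$ with probability at least $1/8$. The risk is at least $\varepsilon/128$.

**Classification.** Here the prior must be independent of the query. Draw $\beta^1,\dots,\beta^L$ independently and uniformly from $[-b,b]^k$, and set

$$
\beta=\frac1{16}\sum_{l=1}^L\varepsilon_1\cdots\varepsilon_{l-1}\beta^l .
$$

Independently, draw $\alpha$ uniformly from $[-1/4,1/4]$.

Fix a query with $|x_q|\le1/8$, and put $U=(f_\theta(w_q)-x_q)/\varepsilon$. Given the slopes, the event $|U|\le1/2$ has probability $2\varepsilon$. Conditionally on this event, $U$ is uniform and independent of the slopes. So $\theta$ has exactly the law (8), with $x_0=x_q$ and the law pinned at $w_q$.

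The query label is $\mathbf 1\{U\ge0\}$. The error probability is therefore at least $\frac18\cdot2\varepsilon\cdot\frac14$. $\square$

### B.4 Proof of Corollary 3.4

Along a line segment of scores and values, a softmax average has derivative $\mathbb E\dot v+{\rm Cov}(v,\dot s)$, computed under the attention weights. Thus a perturbation of size $\Delta$ in earlier outputs changes a head by at most $2B\Delta$.

Readout errors of size $2^{-p}$ therefore change the estimate by at most $B(3B)^L2^{-p}$. For the stated $p$, this is at most $c_0/(2N)$. By (3), the risk of the exact network is at least $\mathcal R^{\rm est}(N,L,H,p)/2$. $\square$

## C Proof of the Upper Bounds

### C.1 Proof of Proposition 5.3

Put $A=k+4$. Let $G(z)=f_\theta(w)-x$ be the *gap* of a point, so positive tokens have $G\ge0$. Below, $C_1$ is a large constant, and $C_2$ is chosen after it.

**Part (a).** Since $\mathbb E[2Y-1\mid W]=f_\theta(W)$, the statistic

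$$
n^{-1}\sum_i(2Y_i-1)(1,3W_i)
$$

has mean $\theta$. By Bernstein's inequality for Poisson sums, its error is at most $C\sqrt{\log N/n}$ with the required probability.

In Section C.2 these tokens form a subset of $N$ tokens. Uniform attention, with value zero outside the subset, then computes the sums divided by $N$. Readout errors contribute at most $CN2^{-p}\le C/N$.

**Retrieving a token.** Each score used below is affine in $x$ for fixed $w$, with slope at least $1/2$. We use at most $CN$ scores. A union bound over pairs shows that, except with probability $CN^{-A}$, no two candidates have scores within $N^{-A-3}$ of each other.

Give noncandidates a score at least one below every possible candidate score, and multiply all scores by $N^{A+5}$. Use the coordinates as values. If a candidate exists, $k+1$ heads return the best one with error at most $1/N$ in each coordinate.

**Fitting a boundary.** For $\chi\in\{\pm1\}^k$, let

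$$
\mathcal B_\chi=\{w:\chi_iw_i\in[1/4,1]\text{ for all }i\}.
$$

Suppose all retrieved tokens are positive, and over each box there is one with gap at most $G_*$. Let $\widehat\theta\in\Theta$ minimize $\widehat\alpha$ subject to $\tilde x\le f_{\widehat\theta}(\tilde w)+2/N$ for all returned points $(\tilde x,\tilde w)$.

The true parameter is feasible, so $\widehat\alpha\le\alpha$. Choose the box whose signs are opposite to those of $\widehat\beta-\beta$. At its token of small gap,

$$
-G_*-4/N\le f_{\widehat\theta}(w)-f_\theta(w)\le-\tfrac14\|\widehat\theta-\theta\|_1 .
$$

Hence

$$
\|\widehat\theta-\theta\|_1\le4G_*+16/N. \tag{9}
$$

**Part (b).** Put $\eta=(C_1\log N/n)^{2/(k+2)}$. For large $C_2$ we have $\eta\le2^{-10}$. In each box, choose

$$
J=\min\big\{\lfloor H/(2^k(k+1))\rfloor,\ \lfloor(24\sqrt\eta)^{-k}\rfloor\big\}\ge1
$$

landmarks. Place them at least $3\sqrt\eta$ apart and within sup-distance $1/16$ of the center of the box.

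For each landmark $a$, retrieve the positive token maximizing $s_a(z)=x-|w-a|^2$. Completing the square shows that this token minimizes

$$
u_a(z)=G(z)+|w-a-\beta/2|^2 .
$$

The caps $\{G\ge0,\ u_a\le\eta\}$ are disjoint and lie over their boxes. Each has probability $c\eta^{1+k/2}$. For large $C_1$, all caps contain a token except with probability $CN^{-A}$. Conditionally on this event, each winner lies in its own cap, and the winners are independent.

Given that a winner has $u_a=u$, its $w$-coordinate is uniform on a ball of radius $\sqrt u$. Since $u\le\eta$, for $y\le1$ we get

$$
\mathbb P(G\le y\eta\mid u)\ge1-(1-y)^{k/2}\ge y/2 .
$$

Except with probability $2^kN^{-A}$, every box thus has a winner with gap at most $G_*=2A\eta\log N/J$. This is automatic if $2A\log N\ge J$. Now use $1/J\le C(1/H+\eta^{k/2})$ in (9).

**Part (c).** Put $\eta=(C_1\log N/n)^{2/(k+1)}\le2^{-10}$ and $G_q=G(z_q)$. In each box, choose one landmark $a$ within sup-distance $1/16$ of the center, such that $|a_1-w_{q,1}|\ge1/16$. The candidates are the positive tokens over that box with $|w_1-a_1|\le2^{-11}$.

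For a candidate $z$, define

$$
\omega=\frac{a_1-w_{q,1}}{w_1-w_{q,1}},\qquad z^*=(x^*,w^*)=z_q+\omega(z-z_q).
$$

Then $|\omega-1|\le1/64$ and $w_1^*=a_1$. Since $G$ is affine, $G(z^*)=\omega G(z)+(1-\omega)G_q$.

Retrieve the candidate maximizing $s_a(z^*)$. It minimizes

$$
\omega G(z)+(1-\omega)G_q+\sum_{i\ge2}(w_i^*-a_i-\beta_i/2)^2. \tag{10}
$$

Consider the points with $|w_1-a_1|\le2^{-11}$, with $0\le G\le\eta$, and with the sum in (10) at most $\eta$. They are candidates, because $|w_i^*-w_i|\le1/32$ and $\frac1{16}+\frac14+\frac1{32}+\frac1{32}=\frac38$. They form a set of probability at least $c\eta^{(k+1)/2}$, which contains a token except with probability $N^{-A}$.

Comparing the winner with that token gives $\omega G\le3\eta+|G_q|/32$. So (9) applies with $G_*=6\eta+|G_q|/16$. $\square$

### C.2 Proof of Theorem 3.2

Use one of the three estimators in every layer. Set

$$
(\kappa,H')=\Big(\frac12,1\Big),\qquad\Big(\frac k{k+2},H\Big),\qquad\Big(\frac{k-1}{k+1},1\Big)
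$$

for (a), (b) and (c), respectively. Define $n_0=N$ and $\varrho_l=K(1+n_l^\kappa/H')/N$.

If $10N\varrho_l\le n_l/2$, layer $l+1$ is *active*, and we set $n_{l+1}=10N\varrho_l$. Otherwise the layer does nothing, and $n_{l+1}=n_l$. An active layer has $n_l\ge K$.

**The invariant.** The network maintains a center $\theta_l\in\Theta\cap N^{-1}\mathbb Z^{k+1}$, starting from $\theta_0=0$, such that

$$
\|\theta-\theta_l\|_1\le n_l/(2N). \tag{11}
$$

An active layer restricts to the slab $|x-f_{\theta_l}(w)|\le n_l/N$. This slab lies in $\mathcal Z$, because either $\theta_l=0$ and $n_l=N$, or $n_l\le N/2$. The layer rescales by (4) and applies Proposition 5.3.

When the estimator succeeds, it gives a parameter $\widetilde\theta$ with error at most $\varrho_l$ in the original coordinates. For (c), the bound is $\varrho_l+|G_q|/4$, where $G_q=f_\theta(w_q)-x_q$.

In case (c), let $\widetilde G_q=f_{\widetilde\theta}(w_q)-x_q$. Then $|\widetilde G_q-G_q|\le\varrho_l+|G_q|/4$. If $|\widetilde G_q|>\varrho_l$, the two gaps have the same sign, and the network commits to that label. Otherwise $|G_q|\le3\varrho_l$, and the parameter error is at most $2\varrho_l$.

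Unless it has committed, the network rounds $\widetilde\theta$ to the nearest allowed center in $\ell_1$. The new error is at most $4\varrho_l+(k+1)/N\le5\varrho_l$. This restores (11).

**Reuse of the context.** Fix $\theta$ and the query. For each layer and each fixed center satisfying (11), the estimator fails with probability at most $CN^{-k-4}$ under a Poisson context of size $N$. Conditioning on exactly $N$ tokens multiplies this by at most $3\sqrt N$.

There are at most $L(N+1)^{k+1}$ pairs of a layer and a center. So all these estimators succeed simultaneously, except with probability $C/N$. The loss on the exceptional event is at most one.

**Solving the recursion.** Whether or not a layer is active,

$$
n_{l+1}\le20K(1+n_l^\kappa/H').
$$

By (11), the estimation risk is at most $Cn_L/N$. Taking $L=1$ and estimator (b) proves part 3.

For $\kappa\le1/2$, induction gives

$$
n_L\le(40K)^2\max\big\{1,\;N^{\kappa^L}(H')^{-(1+\kappa+\dots+\kappa^{L-1})}\big\}.
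$$

Estimator (b) for $k\le2$ and estimator (a) for $k\ge3$ prove part 2 and the estimation bound in part 1.

For classification with $k\le2$, use estimator (c). If no layer is active, then $n_L=N$ and the bound is trivial. Otherwise, a query that remains undecided has $|G_q|\le n_L/N$, which occurs with probability at most $n_L/N$.

For classification with $k\ge3$, we have $\kappa_{k-1}=\kappa_k$, so plug-in classification suffices. $\square$
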